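# Online Learning with Feedback Graphs: Sparse Expanders Are Almost as Good as Full Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with a feedback graph, the learner sees the losses of the played action and of its neighbors. Kocák and Carpentier (2023) determined the minimax regret of every graph at every horizon $T$. For large sparse networks their answer is negative: once the number of actions exceeds $T$ times the degree, regret against the best action is essentially linear. We study these networks under the standard size-free benchmark, the $\varepsilon$-quantile of the cumulative losses. Up to logarithms, its rate is $\sqrt{T/\varepsilon}$ with bandit feedback and $\sqrt T$ with full information.

We show that a sparse graph can close almost all of this gap. On every graph with spectral parameter $\lambda\le\varepsilon$, our algorithm Exp3-Walk has regret $\sqrt T\,(T/\varepsilon)^{o(1)}$ against adversarial losses, however large the graph is. More generally, for $\lambda\le\sqrt\varepsilon/8$, the minimax rate for learners with local access to the graph is $\min\{(1+\lambda/\varepsilon)\sqrt T,\,T^{2/3}\}$, up to the same factor. A degree of about $1/\varepsilon$ is necessary for the full-information rate. It is sufficient on random graphs, and on all graphs when losses are assigned to actions at random.

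## 1 Introduction

A learner plays $T$ rounds over $N$ actions. Before the game, an oblivious adversary fixes losses $\ell_{t,i}\in[0,1]$. In round $t$ the learner selects an action $i_t$, pays $\ell_{t,i_t}$, and receives some feedback.

We are interested in problems where $N$ is far larger than $T$. Most actions are then never observed, so the learner cannot hope to find the best one. It can still hope to match the best $\varepsilon$-fraction. Let $Q_\varepsilon$ be the $\lceil\varepsilon N\rceil$-th smallest cumulative loss. The *quantile regret* is

$$R_T(\varepsilon)\triangleq\mathbb E\Big[\sum_{t\in[T]}\ell_{t,i_t}\Big]-Q_\varepsilon .$$

The usual regret is the case $\varepsilon=1/N$. What can be achieved depends on the feedback.

**Full-information feedback** (Chaudhuri et al., 2009). When all losses are revealed, exponential weights give quantile regret $O(\sqrt{T\log(1/\varepsilon)})$, independently of $N$.

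**Bandit feedback** (Auer et al., 2002; Zhu and Nowak, 2020; de Heide et al., 2021). When only the incurred loss is revealed, one samples about $\log(T)/\varepsilon$ actions and runs a bandit algorithm on them. The resulting rate $\sqrt{T/\varepsilon}$ is optimal up to logarithms.

**Graph feedback** (Mannor and Shamir, 2011; Alon et al., 2015, 2017). Here the losses of the neighbors are also revealed. Against the best action, the long-horizon rate is $\sqrt{\alpha T}$, where $\alpha$ is the independence number. Motivated by large graphs, Kocák and Carpentier (2023) found the rate $R^*$ at every horizon. It balances exploration through near-optimal actions against exploration through costly but well-connected ones. Other work refines the logarithms (Eldowa et al., 2023; Chen et al., 2023) or adapts to small losses (Zhang et al., 2026). On a graph of degree $d$, the worst case of all these bounds is at least of order $\sqrt{TN/d}$, so they say nothing when $N\ge dT$.

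**Large graphs.** Carpentier and Valko (2016) consider $N\gg T$ in a stochastic problem where the reward of a vertex is its influence. Kocák et al. (2016) consider random feedback graphs that are redrawn every round. Chakraborty et al. (2026) use a graph to restrict the moves of a bandit learner. We know of no earlier quantile guarantee that benefits from side observations on a fixed sparse graph.

### 1.1 Contribution

One might expect sparse side observations to be of little use. If the graph is locally a tree, any small set of actions contains an independent set of half its size. We show that this expectation is wrong. The following rates hold up to a factor $\exp(O(\log^2\log(T/\varepsilon)))$.

- **A size-free bound.** We define a graph parameter $\kappa$ and prove that Exp3-Walk has quantile regret $\sqrt{\kappa T}$ (Theorem 4.1). Neither $N$ nor the degree appears in the bound.
- **The shape of regret on expanders.** Over graphs with spectral parameter $\lambda\le\sqrt\varepsilon/8$, the minimax rate with local access is $\min\{(1+\lambda/\varepsilon)\sqrt T,T^{2/3}\}$ (Corollary 5.1).
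- **The degree needed for full information.** Degree $1/\varepsilon$ gives the rate $\sqrt T$ on random graphs. Under random placement of the losses, it does so on every graph (Corollary 5.2). No graph of much smaller degree does (Theorem 3.1).

Two ideas come from earlier work. Our doubly exponential schedule of accuracies is that of algorithms with few switches (Cesa-Bianchi et al., 2013). The principle that a good action is discarded only when the learner has gained on it appears in memory-bounded prediction (Peng and Zhang, 2023; Peng and Rubinstein, 2023).

## 2 Problem Setting

The actions are the vertices $V=[N]$ of a directed graph $G$, and $\mu$ is the uniform distribution on $V$. Each action has a nonempty list of out-neighbors, with repetitions allowed. Playing an action reveals its own loss, its list, and the losses of the actions in its list.

A learner with *local access* knows $N$ and $T$ but not $G$. It may look up the lists of at most $T$ actions before each round. Our algorithms use only local access.

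We assume $T\ge2$ and $\varepsilon\le1/4$. For an interval of rounds $J$, we write $L_i(J)\triangleq\sum_{t\in J}\ell_{t,i}$. We set $\Lambda_x\triangleq\lceil\log_2(4T/x)\rceil$. The notation $f\lesssim g$ means $f\le\exp(O(\ln^2\Lambda_\varepsilon))\,g$. All constants are absolute.

### 2.1 Auxiliary Definitions and Statements

**Definition 2.1.** Let $P(a,b)$ be the fraction of the list of $a$ that equals $b$, and let $P(a,U)\triangleq\sum_{b\in U}P(a,b)$. Let $\Pi$ be the matrix with all entries $1/N$. The *spectral parameter* of $G$ is the operator norm $\lambda(G)\triangleq\|P-\Pi\|$.

For a regular undirected graph, this is the second largest absolute eigenvalue of the random walk.

**Definition 2.2.** Under *random placement*, the adversary chooses $N$ arbitrary loss sequences, and a uniformly random bijection assigns them to the actions.

Unless we say otherwise, the adversary also chooses the placement, knowing $G$. We use two classical algorithms.

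**Proposition 2.3.** There is a constant $c_0$ with the following properties.

(a) *Fixed Share* (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012). With full information, $h$ actions and horizon $H$, this deterministic rule outputs distributions whose regret on every interval is at most $c_0\sqrt{H\ln(2hH)}$.

(b) *Exp3.S* (Auer et al., 2002, Corollary 8.2). With bandit feedback, $n$ actions and at most $T$ rounds, one tuning has expected regret at most $c_0(1+\sigma)\sqrt{nT\ln(nT)}$ against every action sequence with $\sigma$ switches, for all $\sigma$.

### 2.2 Fixed Pools and Motivational Example

This subsection is informal and is not used in the proofs. Take a very large non-bipartite Ramanujan graph of degree of order $1/\varepsilon^2$ (Lubotzky et al., 1988). It has $\lambda\le\varepsilon$ and large girth.

The natural approach is to select a pool that meets the best $\varepsilon$-fraction, and then to compete with the whole pool. Such a pool has $\Omega(1/\varepsilon)$ elements, so it contains an independent set of that size. If all other actions have loss one, we are in the star example of Kocák and Carpentier (2023). Competing with the pool then costs about $\min\{\sqrt{T/\varepsilon},T^{2/3}\}$.

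Suppose instead that the learner moves, and that the losses are i.i.d. Call an action a *hub* when it is played in order to observe its neighbors. With a regret budget of $\sqrt T$, a hub of gap $\Delta_{j-1}$ can be played $\sqrt T/\Delta_{j-1}$ times. If one of its neighbors is good, these plays identify a neighbor of gap about

$$\Delta_j=\big(\Delta_{j-1}/\sqrt T\big)^{1/2}.$$

That neighbor is a cheaper hub with a new neighborhood. After $\log\log T$ moves the gap is about $1/\sqrt T$.

There are two obstacles to making this work. Hubs are selected by their losses, so the adversary can lure the walk to a region that sees no good action. Moreover, adversarial losses need not resemble their past, and the past of a new neighborhood was never observed.

### 2.3 Problem Complexity

To handle the first obstacle, we ask for a region that sees the good actions and is hard to leave.

**Definition 2.4.** Let $\tau\in(0,1]$ and $k\ge1$. A set $C$ is a *$(\tau,k)$-core* of $U\subseteq V$ if every $a\in C$ satisfies

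$$P(a,U)\ge\tau/2\qquad\text{and}\qquad P(a,V\setminus C)\le k\tau .$$

The *problem complexity* $\kappa_\tau(G)$ is the least $k\ge1$ such that every $U$ with $\mu(U)\ge\tau$ has a $(\tau,k)$-core with $\mu(C)\ge3/4$. It is infinite if there is no such $k$.

**Lemma 2.5.**

(a) If $\lambda(G)\le\lambda\le\sqrt\tau/8$, then $\kappa_\tau(G)\le(1+4\lambda/\tau)^2$.

(b) Let $1/N\le\tau\le1/16$ and $d\ge24\ln(e/\tau)/\tau$. If all lists consist of $d$ independent uniform actions, then $\kappa_\tau(G)\le16$ with probability at least $1-2e^{-\tau N}$.

The proof is in Appendix A.

## 3 Lower Bound

**Theorem 3.1.** There is a constant $c_1>0$ such that the following hold, with $\Lambda=\Lambda_\varepsilon$.

(a) Let $G$ have lists of length at most $d$, and let $N\ge\Lambda/\varepsilon$. For every learner, even one that knows $G$, and even under random placement, there are losses with

$$R_T(\varepsilon)\ge c_1\max\Big\{\sqrt T,\ \Lambda^{-1}\min\big\{T,\sqrt{T/(\varepsilon d)}\big\}\Big\}.$$

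(b) Let $\lambda\le\sqrt\varepsilon/8$. For every learner with local access, there are a graph with $\lambda(G)\le\lambda$ and losses with

$$R_T(\varepsilon)\ge c_1\Lambda^{-1}\min\big\{(1+\lambda/\varepsilon)\sqrt T,\ T^{2/3}\big\}.$$

(c) Let $\lambda\le1$. There is an undirected graph with $\lambda(G)\le\lambda$ on which every learner, even one that knows $G$, has for some losses

$$R_T(\varepsilon)\ge c_1\Lambda^{-1}\min\big\{\sqrt{(1+\lambda/\varepsilon)T},\ T^{2/3}\big\}.$$

*Proof idea.* Part (a) counts observations. Part (c) hides the good actions in an independent set, as is usual. An independent set in an expander has measure at most about $\lambda$, so this construction cannot prove (b). For (b) we use a much larger set of decoys, of measure about $\lambda^2/\varepsilon$. Decoys observe each other but never observe a good action. Good actions have lists with the same distribution as those of decoys, so local exploration of the graph does not separate the two. Appendix B gives the proof.

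## 4 Algorithm

Exp3-Walk has two parts. A *walk* plays hubs on a random schedule and maintains a small set of *advisors*, each of which proposes a distribution over actions. In the remaining rounds, Exp3.S chooses among the advisors. The walk never uses the choices or observations of Exp3.S.

### 4.1 Main Algorithm

The inputs are $T$, $\tau$ and $k$. Let $A$ be a sufficiently large absolute integer, and let $\Lambda=\Lambda_\tau$. The walk has $K$ levels and $D$ parallel tracks, and uses pools of size $h$. We set

$$K=\lceil\log_2\Lambda\rceil,\qquad D=AK\Lambda,\qquad h=\lceil A\Lambda/\tau\rceil,\qquad B=(6D\Lambda)^K,$$

$$m=\lceil(32KB)^2h\tau k\rceil,\qquad n=D(K+m),\qquad\rho=A\sqrt{nT\Lambda}.$$

The accuracy and the sampling rate of level $j$ are

$$r_j=\rho\,(T/\rho)^{2^{-j}},\qquad\gamma_j=AT\Lambda/r_j^2 .$$

If $\rho\ge T$, the algorithm plays arbitrarily. Otherwise $T=r_0\ge r_1\ge\dots\ge r_K\ge\rho$ and $r_K\le2\rho$. Since $r_j^2=\rho r_{j-1}$ and $n\ge D(32KB)^2$, every $j\in[K]$ satisfies

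$$KD\gamma_j\le KD\gamma_j\frac{r_{j-1}}\rho=\frac{KD}{An}\le\frac1{40B^2}.\tag{1}$$

> **Algorithm 1: Exp3-Walk.** In each round $t$:
>
> 1. Update the epochs, hubs and pools of levels $1,\dots,K$, in this order (Section 4.2).
> 2. Independently draw $Z_t$. It equals each pair $(j,c)\in[K]\times[D]$ with probability $\gamma_j$, and equals $0$ otherwise.
> 3. If $Z_t=(j,c)$ and track $c$ is active at level $j$, play its level-$j$ hub and record the losses of its pool.
> 4. Otherwise, take one step of Exp3.S over the $n$ advisors, playing an action drawn from the chosen advisor.

### 4.2 Hubs and Exploration

Each level divides time into *epochs*. During a level-$j$ epoch, some tracks are *active at level $j$*, and each of them has a fixed hub. Level 1 has a single epoch in which all tracks are active, with independent hubs drawn from $\mu$.

**Pools.** When a level-$j$ epoch starts, in round $s$, each active track $c$ fills $h$ *slots* with independent draws from $P(\text{hub},\cdot)$. These slots form its *pool*. The track also draws a uniformly random priority order on them. A slot that holds action $i$ has the estimate

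$$\widehat L([s,t])=\gamma_j^{-1}\sum_{u=s}^t\mathbb I\{Z_u=(j,c)\}\,\ell_{u,i}.$$

All slots start *alive*. At the end of a round, a slot is *eliminated* for the rest of the epoch if its estimate exceeds the smallest estimate by more than $12Br_j$. The smallest estimate is taken over all slots, alive or not, of all current level-$j$ pools.

**Moving to the next level.** Let $j<K$. At the start of a round, a track that is active at level $j$ is *rich* if more than $m$ of its slots are alive. Otherwise it is *poor*. The *nominee* of a rich track is its alive slot of highest priority. A poor track has no nominee.

A new level-$(j+1)$ epoch starts whenever a level-$j$ epoch starts, or a level-$j$ nominee changes or disappears. If more than $D/2$ tracks are rich at level $j$, exactly these tracks are active at level $j+1$, with their nominees as hubs. Otherwise no track is active at level $j+1$.

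We call the level-$K$ epochs *blocks*. Every epoch is a union of blocks. Within a block, no hub changes and no track changes its status.

**Advisors.** Each pair $(j,c)$ has one advisor. It runs Fixed Share over all slots of the current pool, with horizon $\lceil2\gamma_jT\rceil$. It is updated when the hub is played and is restarted with each level-$j$ epoch.

Each track has $m$ further advisors. In a given block, a track is poor at no more than one level. If it is poor, these advisors propose the slots of that pool that were alive at the start of the block, one slot each. Any advisor whose proposal is undefined proposes action 1.

### 4.3 Main Upper Bound Theorem

**Theorem 4.1.** There is a constant $c_2$ such that the following holds with $\Gamma_\tau\triangleq\exp(c_2\ln^2\Lambda_\tau)$. If $\kappa_\tau(G)\le k$, then for all losses and all $\varepsilon\ge\Gamma_\tau\tau$, Exp3-Walk satisfies

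$$R_T(\varepsilon)\le\Gamma_\tau\sqrt{kT}.$$

*Proof idea.* Random priorities keep the number of blocks below $B$. Cores ensure that most tracks keep seeing every relevant set of measure $\tau$.

We compare the good actions with the best sequence of advisors, which we call the reference. If level $j$ works, few good actions gain more than $O(r_j)$ on the reference in any block. Unless the reference wins overall, most good actions then cannot fall far behind it either, because they could not recover. They therefore survive elimination, which makes level $j+1$ work.

This induction stops either at accuracy $r_K$ or because the reference beats $Q_\varepsilon$. In the second case, its advantage pays for the exploration. Appendix C gives the proof.

## 5 Discussion

We now combine the two theorems. The proofs are in Appendix D.

### 5.1 Regime when the Graph Expands

**Corollary 5.1.** Let $\lambda\le\sqrt\varepsilon/8$. Let $\mathcal R$ be the minimax quantile regret of learners with local access, over all graphs with $\lambda(G)\le\lambda$. Then

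$$\mathcal R\ \lesssim\ \min\big\{(1+\lambda/\varepsilon)\sqrt T,\ T^{2/3}\big\}\ \lesssim\ \mathcal R .$$

This is the shape of the star graph in Kocák and Carpentier (2023), with $(1+\lambda/\varepsilon)^2$ in place of the number of leaves. The first term moves from the full-information rate at $\lambda=\varepsilon$ to the bandit rate at $\lambda\approx\sqrt\varepsilon$.

**Example.** Take the graph of Section 2.2 with $\varepsilon=T^{-1/2}$. The bound $R^*$ is trivial. Subsampling gives $T^{3/4}$, and a fixed pool observed through hubs gives $T^{2/3}$. Exp3-Walk gives $T^{1/2+o(1)}$.

### 5.2 Regime when the Degree is Small

**Corollary 5.2.** There is $d_0\lesssim1/\varepsilon$ such that $R_T(\varepsilon)\lesssim\sqrt T$ is achievable in both of the following cases.

(a) All lists consist of $d\ge d_0$ independent uniform actions, and $N\ge d_0$. With probability at least $1-2e^{-N/d_0}$ over the graph, the bound holds for all losses.

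(b) The graph is arbitrary, every action has at least $d_0$ distinct out-neighbors, and placement is random.

By Theorem 3.1(a), the degree $1/\varepsilon$ cannot be reduced by a polynomial factor. Part (b) shows that expansion is needed only because the adversary may align the losses with the graph.

### 5.3 What Remains Open

Corollary 5.1 is minimax over a class of graphs, and $\kappa_\tau$ does not characterize each individual graph. For undirected or known graphs, Theorem 3.1(c) shows that $\lambda\approx\varepsilon$ is still the threshold for the full-information rate. Above that threshold, the coefficient of $\sqrt T$ is only located between $\sqrt{\lambda/\varepsilon}$ and $\lambda/\varepsilon$. We also do not know whether $\Gamma_\tau$ can be made polylogarithmic.

## A Proof of Lemma 2.5

We use a pruning argument in the style of Upfal (1994). Given $U$, start from $H=H_0\triangleq\{a:P(a,U)<\tau/2\}$. While some $a\notin H$ has $P(a,H)>k\tau$, add it to $H$. At the end, $V\setminus H$ is a $(\tau,k)$-core of $U$.

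Suppose that an integer $u\ge\max\{1,|H_0|\}$ satisfies $2u\le N/4$ and

$$\sum_{a\in H'}P(a,H')\le uk\tau\qquad\text{for every }H'\text{ of size }2u.\tag{2}$$

If $H$ reached size $2u$, at least $u$ actions would have been added, each contributing more than $k\tau$ to this sum. Hence $H$ stays smaller, and the core has measure at least $3/4$.

**(a)** We have $\sum_a(P(a,U)-\mu(U))^2\le\lambda^2|U|$, and each $a\in H_0$ contributes at least $\mu(U)^2/4$. Therefore

$$\mu(H_0)\le4\lambda^2/\tau\le1/16.\tag{3}$$

If $H_0$ is empty, $V$ is a core. Otherwise take $u=|H_0|$. The sum in (2) equals $\mathbf 1_{H'}^\top P\mathbf 1_{H'}$, which is at most $2u(2u/N+\lambda)$. So (2) holds whenever $k\ge16\lambda^2/\tau^2+2\lambda/\tau$.

**(b)** Take $u=\lceil\tau N\rceil\le2\tau N$. It suffices to treat sets $U$ of size $u$. By the Chernoff bound, each action lies in $H_0$ independently with probability at most $e^{-d\tau/8}$. So some $U$ has $|H_0|\ge u$ with probability at most $(e/\tau)^{2u}e^{-ud\tau/8}\le e^{-u}$.

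For a fixed $H'$, the sum in (2) multiplied by $d$ is binomial with mean at most $8ud\tau$. So (2) fails for $k=16$ with probability at most $(e/\tau)^{2u}e^{-8ud\tau/3}\le e^{-u}$. ∎

## B Lower Bound Proofs

**Lemma B.1.** Suppose that some actions are *candidates*, each of which is *good* independently with probability $p\le1/16$. The losses of a candidate are independent Bernoulli variables, with mean $1/2-\Delta$ if it is good and $1/2$ otherwise. They are the learner's only information about which candidates are good. All other actions have mean loss at least $1/2$.

Suppose that at most $M$ candidates are observed, and that $n_0\triangleq\lfloor1/(32\Delta^2\ln(16M))\rfloor\ge1$. Then the learner's expected loss is at least $T(1/2-\Delta)+T\Delta/3$ in each of the following cases.

(i) At most $d+1$ actions are observed per round, and $n_0\ge16pT(d+1)$.

(ii) A candidate can be observed only by playing it or by playing an action of constant loss one, and $n_0\ge\max\{32pT,6T\Delta\}$.

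*Proof.* Consider the likelihood ratio of "good" to "not good" for one candidate. Its logarithm is at most $2\Delta$ times a sum of independent signs, each of mean at most $2\Delta$. Since $4n_0\Delta^2\le1/8$, Hoeffding's maximal inequality shows that the ratio exceeds 2 within $n_0$ observations with probability at most $\exp(-1/(32n_0\Delta^2))\le1/(16M)$. Whenever the ratio is at most 2, the posterior probability that the candidate is good is at most $2p$.

Call a candidate *mature* once it has been observed $n_0$ times. Assume that the conclusion fails. We claim that more than $1/(16p)$ candidates mature with probability at most $1/4$.

In case (i), this follows by counting observations. In case (ii), the expected number of plays of loss-one actions is at most $2T\Delta/3$. With probability at least $3/4$ there are fewer than $n_0/2$ such plays. Each mature candidate has then been played at least $n_0/2$ times, so at most $2T/n_0\le1/(16p)$ mature.

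Fix a round. If its action is good, one of the following events occurs.

- Some ratio exceeds 2 within $n_0$ observations. This has probability at most $1/16$.
- More than $1/(16p)$ candidates mature. This has probability at most $1/4$.
- One of the first $\lfloor1/(16p)\rfloor$ candidates to mature is good and has ratio at most 2 at maturity. This has probability at most $1/8$.
- The action is good and immature, and its ratio is at most 2. This has probability at most $2p\le1/8$.

So in every round the action is not good with probability at least $7/16>1/3$. This contradicts the assumption. ∎

### B.1 Proof of Theorem 3.1

**Step 1: Two preliminary facts.** Split $V$ into two parts of measure at least $1/3$. In each round, give each part its own independent fair Bernoulli loss. Then $Q_\varepsilon$ is the minimum of two independent binomials, so the expected regret is $\Omega(\sqrt T)$ on any graph. We may therefore ignore additive constants below, as well as all cases in which the claimed bound is $O(\sqrt T)$. In (b) and (c), those cases are covered by the complete graph, which has $\lambda(G)=0$.

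A binomial median is within one of its mean. Hence each good action has cumulative loss at most $T(1/2-\Delta)+1$ with probability at least $1/2$. In each construction below, the Chernoff bound shows that at least $\varepsilon N$ actions have this property, with probability at least $1-1/T$. Thus $\mathbb EQ_\varepsilon\le T(1/2-\Delta)+2$, and Lemma B.1 gives expected regret at least $T\Delta/3-2$. Averaging then yields a fixed hard instance.

**Step 2: Part (a).** We may assume $\varepsilon\le1/128$ and $d\le1/\varepsilon$. Make every action a candidate, with $p=8\varepsilon$ and $M=T(d+1)$. Case (i) applies when $\Delta$ is a small constant times $\Lambda^{-1}\min\{1,(\varepsilon dT)^{-1/2}\}$. The loss sequences are exchangeable, so the bound also holds under random placement.

**Step 3: Part (c).** We may assume $\lambda\ge512\varepsilon$. Choose powers of two $\beta\in(\lambda/4,\lambda/2]$ and $N\in[\Lambda/\varepsilon,2\Lambda/\varepsilon)$. Fix a set $I$ of $\beta N$ candidates, with $p=8\varepsilon/\beta$. Actions in $I$ have the list $V\setminus I$. All other actions have the list $V$ and loss one.

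This graph is undirected and has $\lambda(G)=\beta/\sqrt{1-\beta}\le\lambda$. Case (ii) applies with $M=N$ when $\Delta$ is a small constant times

$$\Lambda^{-1}\min\{(pT)^{-1/2},T^{-1/3}\}.\tag{4}$$

**Step 4: The graph for part (b).** We may assume $\lambda\ge128\varepsilon$. Choose powers of two $\beta$ and $p$ with

$$\frac{\lambda^2}{128\varepsilon}<\beta\le\frac{\lambda^2}{64\varepsilon},\qquad4\varepsilon\le p\beta<8\varepsilon .$$

Then $p\le1024\varepsilon^2/\lambda^2\le1/16$. Let $d=\lceil60\ln N/\lambda^2\rceil$ and $M=2T^2(d+1)$. Choose $N$ to be a power of two with $N\ge\max\{2M^2T,4\Lambda/\varepsilon\}$ and $\ln N=O(\Lambda)$.

Partition $V$ uniformly at random into $p\beta N$ good actions, $(1-p)\beta N$ *decoys*, and $(1-\beta)N$ *costly* actions. Their losses are Bernoulli with means $1/2-\Delta$, $1/2$ and $1$. Each list has $d$ independent entries.

- For a costly action, an entry is uniform on $V$.
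- For any other action, an entry is a uniform decoy with probability $\beta$, and a uniform costly action otherwise.

Let $\bar P$ be the mean of $P$ given the partition. The matrix $\bar P-\Pi$ has rank one and norm $\beta\sqrt{p/(1-p)}\le\sqrt{16\beta\varepsilon}\le\lambda/2$. The entries of $\bar P$ are at most $2/N$. Hence $P-\bar P$ is a sum of independent centered matrices of norm at most $2/d$, with variance parameter at most $2/d$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

$$\mathbb P\big(\|P-\bar P\|\ge\lambda/2\big)\le2Ne^{-d\lambda^2/20}\le1/T .$$

So conditioning on $\lambda(G)\le\lambda$ changes the expected regret by $O(1)$.

**Step 5: Reduction to a forest.** The learner meets at most $M$ actions through plays and look-ups. Tell it which of them are costly.

Consider an ideal game in which every list entry is a new action with a uniformly random unused name, whose type is drawn with the probabilities of Step 4. An action that the learner names without having met it receives an independent type, with probabilities $p\beta$, $(1-p)\beta$ and $1-\beta$.

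In the real game, the actions not yet met are exchangeable. A list entry repeats a met action with probability at most $2M/N$. The type of a newly named action is within total variation $2M/N$ of its ideal law. So the two games can be coupled to agree except with probability $2M^2/N\le1/T$.

The ideal game takes place on a forest. Its candidates are the non-costly roots and the non-costly children of costly actions. Each is good independently with probability $p$. Good actions and decoys have the same offspring law, so only the losses reveal which candidates are good. A candidate is observed only by playing it or its costly parent. Hence case (ii) of Lemma B.1 applies with $\Delta$ as in (4). Since $p=O(\varepsilon^2/\lambda^2)$, this proves (b). ∎

## C Proof of Theorem 4.1

For $c_2$ large enough, the parameters satisfy $7B\rho+4\le\Gamma_\tau\sqrt{kT}$ and $KB+1\le\Gamma_\tau$. It therefore suffices to prove

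$$R_T(\varepsilon)\le7B\rho+4\qquad\text{when }\varepsilon\ge(KB+1)\tau .$$

This is trivial if $\rho\ge T$. Otherwise $n\le T$, which gives $KD\le T$, $32KB\le T$ and $h+n+2\le2^\Lambda$. In particular, the walk respects the look-up budget.

The algorithm rounds observed losses up to multiples of $1/T$. This costs at most 1 in regret, and we assume from now on that the losses have this form. Let $S$ be a fixed set of $\lceil\varepsilon N\rceil$ best actions. Write $\ell_{t,e}$ for the mean loss of the distribution proposed by advisor $e$.

### C.1 Three Events of High Probability

**Lemma C.1 (Accuracy).** With probability at least $1-1/T$, the following holds for all $(j,c)$ and all intervals $J$:

$$\Big|\sum_{t\in J}\big(\gamma_j^{-1}\mathbb I\{Z_t=(j,c)\}-1\big)x_t\Big|\le r_j/8.\tag{5}$$

Here $x_t=0$ when $c$ is inactive at level $j$. In the other rounds, $x$ is any one of the following sequences: the constant 1, the loss of the hub, the loss of the slot with a given index, or the loss of a given advisor.

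*Proof.* The sum is a martingale. Its increments are at most $1/\gamma_j\le r_j/(A\Lambda)$ in absolute value, and its total conditional variance is at most $T/\gamma_j=r_j^2/(A\Lambda)$. By Freedman's inequality, (5) fails with probability at most $2e^{-A\Lambda/140}$. There are at most $2^{4\Lambda}$ such inequalities. ∎

On this event, every slot estimate is accurate to within $r_j/8$, and the hub of $(j,c)$ is played at most $2\gamma_jT$ times. The regret of Fixed Share on the sampled rounds, divided by $\gamma_j$, is then at most $c_0\sqrt{6T\Lambda/\gamma_j}\le r_j/2$. Applying (5) twice, the advisor $e$ of a level-$j$ pool satisfies

$$\sum_{t\in J}\ell_{t,e}\le L_i(J)+r_j\tag{6}$$

for every action $i$ in that pool and every interval $J$ in its epoch.

For the next two lemmas we reveal the randomness level by level. We first reveal the schedule $Z$ and the initial hubs. Then, for $j=1,\dots,K$, we reveal all level-$j$ pools, followed by all level-$j$ priorities. The level-$j$ epochs and hubs are determined before the level-$j$ pools are revealed. The level-$j$ elimination times are determined before the level-$j$ priorities are revealed.

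**Lemma C.2 (Few blocks).** With probability at least $1-1/T$, there are at most $B$ blocks.

*Proof.* Order the slots of a pool by decreasing elimination time. The alive slots always form a prefix, so every nominee is a record of the random priority order. The number $Y$ of records satisfies $\mathbb E2^Y=\prod_{i\le h}(1+1/i)=h+1$. Hence $Y>5\Lambda$ with probability at most $2^{-4\Lambda}$.

There are at most $KDT\le T^2$ pools. With probability at least $1-1/T$, each level-$j$ epoch therefore contains at most $1+5D\Lambda\le6D\Lambda$ epochs of level $j+1$. ∎

Let $\mathcal U$ be the family of subsets of $S$ defined by at most $K$ constraints of the form $L_i(J)\le x$ or $L_i(J)<x$, where $J$ is an interval and $x$ is real. This family is deterministic. By the rounding, $|\mathcal U|\le T^{5K}$. We say that a track *sees* $U$ if every pool that it ever draws contains an action of $U$.

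**Lemma C.3 (Most tracks see every target).** Except with probability $1/T$, if there are at most $B$ blocks, then every $U\in\mathcal U$ with $\mu(U)\ge\tau$ is seen by more than $D/2$ tracks.

*Proof.* Fix $U$ and a core $C$ of measure at least $3/4$. Consider only the first $B$ epochs of each level. They lie within the first $B$ epochs of the preceding level. Put $y=32KBh\tau k$. A track becomes *spoiled* when one of the following happens.

1. Its initial hub is outside $C$.
2. One of its pools misses $U$, or has more than $y$ slots outside $C$.
3. One of its nominees is outside $C$.

The first event has probability at most $1/4$. An unspoiled track has all its hubs in $C$. By Definition 2.4 and Markov's inequality, revealing the pools of one level spoils it with probability at most

$$B\Big(e^{-h\tau/2}+\frac1{32KB}\Big)\le\frac1{16K}.$$

Next fix a slot, and consider the last round in which it is alive and its track is rich. If there is no such round, the slot is never a nominee. Otherwise, the alive set in that round has more than $m$ elements and does not depend on the priorities of this level. Alive sets are nested, so the slot can be a nominee only if it has the highest priority in this set. Revealing the priorities of one level therefore spoils the track with probability at most $By/m\le1/(32K)$.

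At each revealing step, these events are conditionally independent across tracks. So the number of spoiled tracks is stochastically dominated by a binomial with parameters $D$ and $1/4+3/32$. By Hoeffding's inequality, it reaches $D/2$ with probability at most $e^{-D/21}$. Unspoiled tracks see $U$, and a union bound over $\mathcal U$ finishes the proof. ∎

For the rest of the proof, fix an outcome of the walk on which all three lemmas hold.

### C.2 The Reference

Choose advisors $e_1,\dots,e_T$ that minimize $W([T])$, where

$$W(J)\triangleq\sum_{t\in J}\big(\ell_{t,e_t}+\rho\,\mathbb I\{t\ge2,\ e_t\ne e_{t-1}\}\big).$$

Let $\sigma$ be the number of switches of this sequence. Replacing the sequence on an interval $J$ by a single advisor $e$ cannot lower its total cost. Hence $W(J)\le\sum_{t\in J}\ell_{t,e}+2\rho$.

Let $X_i(J)\triangleq W(J)-L_i(J)$ be the gain of action $i$ on the reference. It is additive in $J$ and has three further properties.

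**(P1)** If $i$ is in a level-$j$ pool and $J$ is an interval in its epoch, then $X_i(J)\le3r_j$. This follows from (6) and $\rho\le r_j$.

**(P2)** If a track is poor during a block $J$, and a slot of that pool holds $i$ and is alive at the start of $J$, then $X_i(J)\le2\rho$. Indeed, one advisor proposes $i$ throughout $J$.

**(P3)** Suppose that a slot holding $i$ is eliminated in round $u$ of a level-$l$ epoch that started in round $s$. Then $X_i([s,t])\le-5Br_l$ for every $t\ge u$ in the epoch.

To prove (P3), let $i'$ be the action with the smallest estimate in round $u$. By (5) and (P1),

$$X_i([s,u])\le X_{i'}([s,u])-12Br_l+r_l/4\le-12Br_l+4r_l .$$

By (P1), $X_i([u+1,t])\le3r_l$. Adding the two bounds gives (P3).

### C.3 Induction over the Levels

Let $g\triangleq\max\{0,Q_\varepsilon-W([T])\}$ be the advantage of the reference. Every $i\in S$ has $X_i([T])\ge-g$. Let $j^*$ be the first $j\in[K]$ with $r_j<g$, and let $j^*=K$ if there is none. Then

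$$g\le r_l\quad\text{for }1\le l<j^*,\qquad\text{and}\qquad r_{j^*}\le g+r_K .$$

Define nested sets by $F_0=S$ and

$$F_j\triangleq\{i\in S:\ X_i(J)\le3r_j\text{ for every block }J\}.$$

Let $j\ge1$, let $i\in F_j$, and let $I$ be a union of blocks. Subtracting the gains on the other blocks from $X_i([T])$ gives

$$X_i(I)\ge-g-3Br_j.\tag{7}$$

**Lemma C.4.** We have $\mu(F_{j^*})\ge\tau$.

*Proof.* Fix $j\le j^*$ and a block $J$ that ends in round $t$. For $l<j$, let $s_l$ be the first round of the level-$l$ epoch containing $J$. Consider

$$U\triangleq\big\{i\in S:\ X_i(J)>3r_j,\ \text{ and }\ X_i([s_l,t])\ge-4Br_l\ \text{ for }1\le l<j\big\}.$$

This set belongs to $\mathcal U$. By (7) and $g\le r_l$, it contains every $i\in F_{j-1}$ with $X_i(J)>3r_j$. We claim that $\mu(U)<\tau$. Suppose not, so that more than $D/2$ tracks see $U$.

Suppose first that some track is active at level $j$ during $J$. Then more than $D/2$ tracks are, and one of them sees $U$. Its pool contains an action of $U$, which contradicts (P1).

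Otherwise, consider the deepest level that has active tracks during $J$. At most $D/2$ tracks are rich there, and each of the other tracks is poor at that level or an earlier one. So some track that sees $U$ is poor at a level $l<j$. Its level-$l$ pool has a slot holding some $i\in U$. If this slot is alive at the start of $J$, we contradict (P2). If it is not, we contradict (P3).

This proves the claim. Summing over the blocks gives $\mu(F_{j-1}\setminus F_j)\le B\tau$. Hence $\mu(F_{j^*})\ge\varepsilon-KB\tau\ge\tau$. ∎

It follows that

$$W([T])\le Q_\varepsilon+3Br_K-g.\tag{8}$$

For $g>0$, this holds by the definition of $g$. For $g=0$, we have $j^*=K$, and any $i\in F_K$ gives $W([T])-Q_\varepsilon\le X_i([T])\le3Br_K$.

### C.4 The Cost of the Hubs

**Lemma C.5.** If $v$ is a level-$(j+1)$ hub during a block $J$, where $0\le j<K$, then

$$L_v(J)-W(J)\le19B(g+r_j).$$

*Proof.* For $j=0$ this holds because $r_0=T$. Let $j\ge1$, write $J=[s',t]$, and let $s$ be the first round of the level-$j$ epoch containing $J$.

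The set $\{i\in S:X_i([s,t])\ge-g-3Br_{j^*}\}$ belongs to $\mathcal U$. By (7) it contains $F_{j^*}$, so its measure is at least $\tau$. More than $D/2$ tracks are active at level $j$. Hence some level-$j$ pool contains an action $i$ of this set.

The slot holding $v$ is alive at the start of round $t$. The elimination rule and (5) give

$$L_v([s,t])\le L_i([s,t])+12Br_j+r_j/4+1\le L_i([s,t])+13Br_j .$$

By (P1), $X_v([s,s'-1])\le3r_j$. Therefore

$$-X_v(J)\le g+3Br_{j^*}+16Br_j\le19B(g+r_j),$$

where the last step uses $r_{j^*}\le g+r_j$. ∎

### C.5 Conclusion of the Proof

Let $\mathcal T_{j,c}$ be the set of rounds in which the hub of $(j,c)$ is played. Apply (5) to the hub on $[T]$, and to the advisor on each of the $\sigma+1$ constant pieces of the reference. Then sum Lemma C.5 over the blocks in which $(j,c)$ is active. The switching penalties in $W$ add up to at most $\rho\sigma$, so

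$$\begin{aligned}\sum_{t\in\mathcal T_{j,c}}(\ell_{t,i_t}-\ell_{t,e_t})&\le\gamma_j\Big(19B^2(g+r_{j-1})+\rho\sigma+(\sigma+2)\frac{r_j}8\Big)\\&\le20B^2\gamma_j\big(g+(1+\sigma)r_{j-1}\big).\end{aligned}$$

By (1), the sum over all pairs $(j,c)$ is at most $g/2+(1+\sigma)\rho/2$.

The remaining rounds, the advisors and the reference are all determined by the walk. So Proposition 2.3(b) applies conditionally on the walk, with the advisors' actions drawn in advance. On these rounds, the expected regret of Exp3.S against the reference is at most

$$c_0(1+\sigma)\sqrt{nT\ln(nT)}\le(1+\sigma)\rho/2 .$$

Adding the two contributions and using (8), the conditional expected loss of the learner is at most

$$\sum_{t}\ell_{t,e_t}+(1+\sigma)\rho+\frac g2=W([T])+\rho+\frac g2\le Q_\varepsilon+3Br_K+\rho\le Q_\varepsilon+7B\rho .$$

The three failure events add at most 3, and the rounding adds at most 1. ∎

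## D Proofs of the Corollaries

Take $\tau=\varepsilon\exp(-c_3\ln^2\Lambda_\varepsilon)$ for a large constant $c_3$. Then $\Lambda_\tau=O(c_3\Lambda_\varepsilon)$. For $c_3$ large enough this gives $\Gamma_\tau\tau\le\varepsilon$ and $\tau\le1/16$, while $\varepsilon/\tau\lesssim1$ and $\Gamma_\tau\lesssim1$.

### D.1 Proof of Corollary 5.1

The lower bound is Theorem 3.1(b). For the upper bound, the learner uses whichever of the following methods has the best guarantee.

If $\lambda\le\sqrt\tau/8$, Theorem 4.1 and Lemma 2.5(a) give regret $\lesssim(1+\lambda/\varepsilon)\sqrt T$.

If $\lambda>\sqrt\tau/8$, then $\varepsilon^{-1/2}\lesssim\lambda/\varepsilon$. A uniform sample of $\lceil\ln(T)/\varepsilon\rceil$ actions meets $S$ with probability at least $1-1/T$. Exp3 on this sample has regret $O(\Lambda_\varepsilon\sqrt{T/\varepsilon})$, which gives the same bound.

For the rate $T^{2/3}$, draw $q=\lceil\log_2T\rceil$ uniform hubs, and draw $\lceil2\ln(T)/\varepsilon\rceil$ entries from the list of each. By (3) with $\varepsilon$ in place of $\tau$, these entries meet $S$ with probability at least $1-2/T$. In each round, play a uniformly chosen hub with probability $\gamma=T^{-1/3}$. Otherwise follow exponential weights over the entries, using importance-weighted estimates of second moment at most $q/\gamma$. The standard analysis gives regret

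$$\gamma T+O\big(\sqrt{Tq\Lambda_\varepsilon/\gamma}\big)+2=O(\Lambda_\varepsilon T^{2/3}).\qquad∎$$

### D.2 Proof of Corollary 5.2

Let $d_0=\lceil c_4\Lambda_\tau^2/\tau\rceil$ for a large constant $c_4$. Part (a) follows from Lemma 2.5(b) and Theorem 4.1.

For (b), keep only the first $d_0$ distinct entries of each list, and run Exp3-Walk with $k=1$. The proof of Theorem 4.1 uses the structure of the graph only in Lemma C.3, so it suffices to establish that lemma.

Define $S$ and $\mathcal U$ on the loss sequences before they are placed. Each $U\in\mathcal U$ then becomes a uniformly random set of its size, independent of the initial hubs. Every hub lies within $K-1$ steps of an initial hub, and there are at most $Dd_0^K$ such actions. By the Chernoff bound for sampling without replacement, all these actions $a$ satisfy $P(a,U)\ge\tau/2$ for all $U\in\mathcal U$ with $\mu(U)\ge\tau$, except with probability

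$$Dd_0^K\,T^{5K}e^{-d_0\tau/8}\le1/T .$$

On this event, the proof of Lemma C.3 applies with a track spoiled only when one of its pools misses $U$. The extra failure event adds at most 1 to the regret. ∎
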